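# A Short Proof of the Approximation Bounds for Weighted Restless Bandit

Claude

*Autonomous unpublished manuscript*

***Abstract*—In the weighted restless bandit problem, each arm is a two-state Markov chain that is seen only when played, and the arms played in one step must fit a weight budget. Wan and Xu gave a 5-approximation for the long-run average reward, and a 6-approximation when the number of arms per step is also limited. Their proof rests on a semi-infinite linear program, the structure of its dual solution, a potential function, and a separate theorem for heavy arms. We give a self-contained proof that uses none of these. We cut the plays of an arm into rounds, each ending with a bad observation. One geometric series then bounds every policy from above and their policy from below. The proof also shows that the same two policies have ratios 4 and 5.**

## I. Introduction

A multi-armed bandit asks a player to divide a limited resource among several arms over time. In a restless bandit [9], the arms keep changing state while they are not played. The general problem is PSPACE-hard [6], so approximation guarantees are sought for structured cases.

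One such case has arms that are either good or bad and reveal their state only when played. Guha, Munagala and Shi [2] obtained a factor of 2 when one arm is played per step. Wan and Xu [8] gave the arms weights and allowed any set of arms within a weight budget. Their main theorem is a 5-approximation for this *weighted restless bandit* problem [8, Theorem 5]. They also obtained a 6-approximation for the *multiply-constrained restless bandit* problem, which adds a limit on the number of arms played [8, Theorem 8].

**Main Contributions:** We give a short proof of both theorems, for the same policies and with better constants. It invokes no result of [8] or [2]. Two observations make it short.

First, the upper bound on the optimum and the lower bound for the policy are one calculation read in two directions. Charge an arm a price per play and a rent per step, with the rent just high enough that no round of plays is profitable in expectation. Then no policy earns more than its charges. The policy of [8] earns at least its charges, provided rent is waived while the arm is held up by other arms.

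Second, the optimum can be bounded for all arms at once. In [8] it is bounded separately on light and heavy arms, which counts the budget twice.

Table I compares the proofs. The policies and the choice of prices come from [2] and [8]; Section VI gives the details of what is borrowed.

TABLE I. Comparison of the Proofs

| | [8], with the parts of [2] it uses | This paper |
|---|---|---|
| Upper bound on the optimum | LP relaxation, Lagrangian, strong duality, complementary slackness, a stationary distribution | Lemma 2(a) |
| Lower bound for the policy | Potential function with four drift cases | Lemma 2(b) |
| Heavy arms | Separate theorem from [2] | Same argument as light arms |
| Ratio, weighted | 5 | 4 |
| Ratio, multiply-constrained | 6 | 5 |

Section II fixes the model. Section III proves the main theorem, and Section IV adds the second constraint. Section V treats applications and running time. Sections VI and VII discuss earlier work and conclude.

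## II. Model and Preliminaries

There are $N$ independent arms, each a Markov chain on the states good and bad. At every step, played or not, arm $i$ moves from bad to good with probability $\alpha_i$ and from good to bad with probability $\beta_i$, where $0<\alpha_i+\beta_i<1$. A play reveals the state. It pays $r_i\ge0$ if the state is good and nothing otherwise.

Arm $i$ has weight $w_i>0$. In **weighted restless bandit**, a set of arms is *feasible* if its total weight is at most $W$. In **multiply-constrained restless bandit**, it must also have at most $K$ elements, where $K$ is a positive integer. We delete arms with $w_i>W$, since they can never be played.

A policy plays a feasible set at each step $1,2,\dots$, using past observations and possibly randomness. For a horizon $T$, let $R_i$ be the reward from arm $i$ and $P_i$ its number of plays in steps $1,\dots,T$. The *average reward* of the policy is $\liminf_T \frac1T\sum_i E[R_i]$. Let $OPT$ be the supremum, over all policies, of the corresponding $\limsup$. Terms written $O(1)$ are bounded independently of $T$.

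As in [8], we regard every arm as observed bad at step 0. We also take $\beta_i>0$. The remark ending Section III removes both conventions.

Suppose arm $i$ was last observed $t$ steps ago. Given the whole history, it is now good with probability $v^i_t$ if that observation was bad, and $u^i_t$ if it was good, where

$$v^i_t=\frac{\alpha_i\big(1-(1-\alpha_i-\beta_i)^t\big)}{\alpha_i+\beta_i},\qquad u^i_t=\frac{\alpha_i+\beta_i(1-\alpha_i-\beta_i)^t}{\alpha_i+\beta_i}.$$

The main proof needs only that $v^i_t$ is nondecreasing in $t$ and that $u^i_t\le u^i_1=1-\beta_i$. Put

$$m_i(t)=v^i_t/\beta_i .$$

Cut the sequence of plays of an arm after each bad observation, and call the pieces *rounds*. A finished round consists of some number $X\ge0$ of good observations followed by one bad observation. The *gap* of a round is the number of steps from the preceding bad observation to the round's first play.

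Given a waiting time $\tau_i\ge1$, arm $i$ is *ready* when its latest observation is bad and at least $\tau_i$ steps old. It is *blocked* when it is ready but not played. Let $U_i$ count the steps among $1,\dots,T$ at which it is not blocked. A policy *respects* $\tau_i$ if it plays arm $i$ at the step after each good observation, and otherwise only when the arm is ready.

## III. Algorithm Design for Weighted Restless Bandit

We study one arm, then a group of arms, and then compare with the optimum.

### A. A Single Arm

Fix an arm and drop the index $i$.

*Lemma 1:* Suppose a round opens with gap $t$. Conditioned on the history before its first observation, $E[X]\le m(t)$. Equality holds if the arm is played at every step until the round ends.

*Proof:* The first observation is good with probability $v_t$. Each later one is good with conditional probability at most $1-\beta$, and exactly $1-\beta$ if the plays are consecutive. Hence $\Pr[X\ge k]\le v_t(1-\beta)^{k-1}$, with equality for consecutive plays. Sum over $k\ge1$. ∎

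A finished round earns $rX$, uses $X+1$ plays, and takes at least $t+X$ steps including its gap. For a price $c\ge0$ per play, we therefore define the rent

$$H(c)=\max\Big\{0,\ \sup_{t\ge1}\frac{r\,m(t)-c\,(m(t)+1)}{t+m(t)}\Big\}.\tag{1}$$

The fraction tends to 0 as $t\to\infty$, so a positive supremum is attained. Each fraction is affine in $c$ with slope in $[-1,0]$, so $H$ is continuous and nonincreasing.

*Lemma 2:* Let $c\ge0$ and $h=H(c)$.

(a) Every policy satisfies $E[R]\le c\,E[P]+hT+O(1)$.

(b) If $h>0$ and $\tau$ attains the supremum in (1), then every policy that respects $\tau$ satisfies $E[R]\ge c\,E[P]+h\,E[U]-O(1)$.

*Proof:* Put $a=r-c-h$. Rearranging (1) gives

$$a\,m(t)\le c+ht\quad\text{for all }t\ge1,\tag{2}$$

with equality at $t=\tau$ in case (b).

If a round is still open after step $T$, finish it with fictitious plays at steps $T+1,T+2,\dots$. Each is bad with conditional probability at least $\beta$, so their number $L$ has $E[L]\le1/\beta$. With sums running over the rounds opened by step $T$,

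$$\sum rX-rL\le R\le\sum rX,\qquad P=\sum(X+1)-L .$$

Whether a round opens at a given step, and with what gap, is known before that step's observation. So, indexing rounds by their opening steps, we may apply Lemma 1 to such sums term by term.

(a) The rounds and their gaps fit into $T+L$ steps, so $\sum(t+X)\le T+L$. Therefore

$$R-cP-hT\le\sum\big(aX-c-ht\big)+(c+h)L .$$

By Lemma 1 and (2), the conditional mean of $aX$ is at most $\max\{0,a\,m(t)\}\le c+ht$. The sum thus has expectation at most 0.

(b) When the arm is not blocked, it is either played or within $\tau-1$ steps after a bad observation, possibly the one at step 0. So $U\le\sum(\tau+X)+\tau$, and

$$R-cP-hU\ge\sum\big(aX-c-h\tau\big)-rL-h\tau .$$

Since $a\,m(\tau)\ge c+h\tau>0$, we have $a>0$. Every round has gap $t\ge\tau$ and consecutive plays. By Lemma 1, the conditional mean of $aX$ is $a\,m(t)\ge a\,m(\tau)\ge c+h\tau$. The sum thus has expectation at least 0. ∎

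### B. A Group of Arms

Split the arms into two groups: the *light* arms, with $w_i\le W/2$, and the remaining *heavy* arms. Give a light arm the *size* $s_i=2w_i/W$ and a heavy arm the size $s_i=1$. The size of a set is the sum of the sizes of its arms. We use two facts.

- **(F1)** Every feasible set has size at most 2.
- **(F2)** If $A\cup\{j\}$ lies within one group, $A$ is feasible, and $A\cup\{j\}$ is not, then $A$ has size at least 1.

Fact (F1) holds because $s_i\le2w_i/W$ for every arm. In (F2), a light set $A$ weighs more than $W-w_j\ge W/2$, and a heavy set $A$ is nonempty.

For a group $C$, let $\lambda_C\ge0$ solve

$$\lambda_C=\sum_{i\in C}H_i(s_i\lambda_C).\tag{3}$$

There is exactly one solution, since the right side is nonnegative, continuous and nonincreasing in $\lambda_C$. For $i\in C$, set $c_i=s_i\lambda_C$ and $h_i=H_i(c_i)$. If $h_i>0$, let $\tau_i$ attain the supremum in (1) at price $c_i$.

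TABLE II. Policy for a Group $C$

| Keep only the arms of $C$ with $h_i>0$. At each step, play the set built as follows. |
|---|
| 1. Take every arm whose latest observation is good. |
| 2. Add ready arms by any rule, keeping the set feasible. Stop only when all are added or one of those left does not fit. |

For light arms this is the policy of [8, Table II], whose multiplier is $2\lambda_C/W$. For heavy arms it is the policy that [8] takes from [2].

*Lemma 3:* The policy in Table II is feasible and has average reward at least $\lambda_C$.

*Proof:* By induction, the arms in line 1 were all played at the previous step, so they form a feasible set. Thus the policy is feasible, and it respects every $\tau_i$.

At every step, summing over kept arms,

$$\sum_{i\text{ played}}c_i+\sum_{i\text{ not blocked}}h_i\ \ge\ \lambda_C .$$

Indeed, if some arm is blocked, the first sum is at least $\lambda_C$ by (F2). Otherwise the second sum equals $\lambda_C$ by (3). Adding over $T$ steps gives $\sum_i(c_iP_i+h_iU_i)\ge\lambda_CT$. By Lemma 2(b), $\sum_iE[R_i]\ge\lambda_CT-O(1)$. ∎

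### C. Main Theorem

As in [8], let $S$ be the larger of the average rewards of the two group policies. Put $\lambda=\max\{\lambda_{\rm light},\lambda_{\rm heavy}\}$.

*Theorem 4:* For weighted restless bandit, $S\ge\lambda\ge OPT/4$. In particular, $S\ge OPT/5$.

*Proof:* Lemma 3 gives $S\ge\lambda$. Now take any policy on all the arms. Since $c_i\le s_i\lambda$, fact (F1) gives $\sum_ic_iP_i\le2\lambda T$. By (3), $\sum_ih_i=\lambda_{\rm light}+\lambda_{\rm heavy}\le2\lambda$. Summing Lemma 2(a) over the arms yields

$$\sum_iE[R_i]\le2\lambda T+2\lambda T+O(1).$$

Hence $OPT\le4\lambda$. ∎

It therefore suffices to run the group with the larger $\lambda_C$; neither average reward has to be evaluated. If all arms are heavy, both terms $2\lambda T$ become $\lambda T$, and we recover the factor 2 of [2].

*Remark:* The two conventions of Section II lose no generality. Other initial states affect only the first round of each arm. In Lemma 2, that round's term is at most $rX$ in (a), where $E[X]\le1/\beta$, and at least $-c-h\tau$ in (b). Both are absorbed by $O(1)$.

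For an arm with $\beta=0$, read (1) as its limit $H(c)=\max\{0,r-c\}$, with any $\tau$. Part (a) follows from $R\le rP$ and $P\le T$. For (b), the number $B$ of bad observations has $E[B]\le1/\alpha$, while $R=(c+h)(P-B)$ and $U\le P+\tau(B+1)$.

## IV. Algorithm Design for Multiply-Constrained Restless Bandit

Only the sizes change. Give a light arm the size $s_i=2w_i/W+1/K$, and keep $s_i=1$ for heavy arms. Define the prices, the policies, $S$ and $\lambda$ as before.

These are the prices of [8, Section IV]. The pruning rule in [8, Table IV] is one way to carry out line 2 of Table II: if it leaves out a ready arm, then either $K$ arms are played or the last arm pruned does not fit.

*Theorem 5:* For multiply-constrained restless bandit, $S\ge\lambda\ge OPT/5$. In particular, $S\ge OPT/6$.

*Proof:* Fact (F2) still holds, because the only new case is $|A|=K$, and every arm has size at least $1/K$. So Lemma 3 gives $S\ge\lambda$. A feasible set now has size at most $2+1=3$. Using this in place of (F1), the proof of Theorem 4 gives $OPT\le3\lambda+2\lambda$. ∎

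## V. Applications

Wan and Xu [8, Section V] express opportunistic spectrum access, routing of unmanned aerial vehicles, and downlink scheduling as instances of the two problems. Channels or targets are the arms, and power or energy costs are the weights. Theorems 4 and 5 therefore apply to all three.

Some of those statements also assert polynomial running time. Since waiting times can be exponentially large in the input length, we include a rounding argument. It is not needed for Theorems 4 and 5.

*Theorem 6:* Fix a rational $\varepsilon\in(0,1/3)$. For rational inputs to either problem, a policy of the form in Table II with average reward at least $(1-3\varepsilon)\lambda$ can be computed in polynomial time. For $\varepsilon=1/20$, the two ratios are below 5 and 6.

*Proof:* Fix a group $C$. Arms with $\alpha_i=0$ or $\beta_i=0$ have $H_i(c)=0$ or $H_i(c)=\max\{0,r_i-c\}$, and need no rounding. For every other arm, put $M_i=3N/(\varepsilon\alpha_i\beta_i)$. Let $D_i$ consist of the integers $\lfloor(1+\varepsilon)^k\rfloor\le2M_i$ with $k\ge0$.

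For $t\in D_i$, compute a rational $\tilde m_i(t)\in[(1-\varepsilon)m_i(t),\,m_i(t)]$. Repeated squaring with $O(\log M_i)$ bits suffices, because $1-(1-\alpha_i-\beta_i)^t\ge\alpha_i$. Define $\tilde H_i$ by (1), using $\tilde m_i$ and only $t\in D_i$.

With $\tilde H_i$ in place of $H_i$, equation (3) is piecewise linear with polynomially many pieces. Its root $\tilde\lambda_C$ can thus be found exactly. The proof of Lemma 2(b) used only $a\,m(\tau)\ge c+h\tau>0$, which holds for the rounded parameters because $\tilde m_i\le m_i$. So, as in Lemma 3, the rounded policy earns at least $\tilde\lambda_C$.

Let $c_i,h_i,\tau_i$ be the exact parameters. We claim that

$$\tilde H_i\big((1-\varepsilon)c_i\big)\ge(1-2\varepsilon)h_i-\varepsilon\lambda_C/N.\tag{4}$$

This is clear for unrounded arms and when $h_i=0$. Otherwise $c_i<r_i$, and there are two cases.

Suppose $\tau_i\le M_i$. Choose $t\in D_i$ with $\tau_i\le t\le(1+\varepsilon)\tau_i$, so that $\tilde m_i(t)\ge(1-\varepsilon)m_i(\tau_i)$. The fraction in (1) is nondecreasing in $m$ when $c\le r$. Hence the left side of (4) is at least

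$$\frac{(1-\varepsilon)\big((r_i-c_i)m_i(\tau_i)-c_i\big)}{(1+\varepsilon)\big(\tau_i+m_i(\tau_i)\big)}\ge(1-2\varepsilon)h_i .$$

Suppose $\tau_i>M_i$. Taking $t=1$ in (1) and using $s_i\le2$ gives $\lambda_C\ge h_i\ge\alpha_ir_i-2\lambda_C$. Hence

$$h_i\le\frac{r_i}{\beta_iM_i}=\frac{\varepsilon\alpha_ir_i}{3N}\le\frac{\varepsilon\lambda_C}{N},$$

and the right side of (4) is at most 0.

Summing (4) gives $\sum_{i\in C}\tilde H_i(s_i(1-\varepsilon)\lambda_C)\ge(1-3\varepsilon)\lambda_C$. Each $\tilde H_i$ is nonincreasing, so $\tilde\lambda_C\ge(1-3\varepsilon)\lambda_C$. Run the group with the larger $\tilde\lambda_C$. ∎

## VI. Related Work

Pricing plays in order to decouple restless arms goes back to Whittle [9]. Liu and Zhao [5] studied his index for two-state channels. Xu and Song [10] gave approximation algorithms for a related problem with interference constraints.

The closest work is that of Guha, Munagala and Shi [2] and Wan and Xu [8]. From [2] we take the waiting-time policies, the expression (1), the balanced choice of multiplier, and the case split on whether an arm is blocked. They also interpret the reward as an amount per play plus an excess per step, and our inequality (2) is one of their dual constraints after a change of variable. From [8] we take the two groups and the weighted prices. What we add is the direct two-sided proof of Lemma 2 and the single bound on the optimum over both groups. We are not aware of an earlier statement of the ratios 4 and 5.

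Following a channel until it is observed bad is also a known device. Zhao, Krishnamachari and Liu [11] use such transmission periods to evaluate myopic sensing, and Li and Neely [4] use them to evaluate round-robin scheduling.

Splitting reward into a price and a surplus is familiar from prophet inequalities; see Samuel-Cahn [7] and Dütting et al. [1]. For online stochastic knapsack, Jiang, Ma and Zhang [3] show that policies serving only large items or only small items cannot guarantee more than $1/4$ of the LP bound. They do better by avoiding the split.

## VII. Conclusion

Both theorems of Wan and Xu follow from the expected number of good observations in a round, together with two facts about feasible sets. The argument improves their ratios to 4 and 5 without changing their policies. In view of [3], it is natural to ask whether a policy that plays light and heavy arms together can achieve a ratio below 4 with an equally short proof.
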